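\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Pmv}{\mathrm{Price}_{\mathrm{mv}}}
\newcommand{\Prk}{\mathrm{Price}_{\mathrm{rk}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cov}{cov}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{The Price of Partial Preconditioning under Covariate Shift:\\ A Cubic Law for Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
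\maketitle

\begin{abstract}
In linear regression under covariate shift with an ellipsoid constraint, a dense target-dependent preconditioner attains the minimax risk up to a constant. \citet{liu25} proved this and left cheaper, partially preconditioned methods as an open direction. We determine how much risk such savings must cost. The answer is one explicit function $\rho$ of the source spectrum. (i) Every algorithm that makes $q$ adaptive products with the target covariance loses a factor $\Omega(\rho(q^3))$ on some target, and we give an algorithm that matches this up to logarithms. (ii) The best possible factor for a coordinatewise method with a rank-$k$ correction is $\Theta(\rho(k))$. Thus $q$ products are worth rank $q^3$. For the worst source in dimension $d$, the two factors are $\sqrt{d/q^3}$ and $\sqrt{d/k}$. We also construct two power-law targets such that SGD is rate-optimal for each, while no tuning of SGD or accelerated SGD is rate-optimal for their sum.
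\end{abstract}

\section{Introduction}

Under covariate shift, a regressor is trained on covariates with second moment $S$ and tested on covariates with second moment $T$. For a parameter in an ellipsoid, \citet{liu25} showed that one linear map, applied to an unbiased source estimate, is minimax up to a constant. They call this map a preconditioner. It is a dense $d\times d$ matrix, obtained from a convex program that reads all of $T$. They also identified targets for which accelerated stochastic gradient descent (ASGD) is optimal without it. Their conclusion asks for methods in between, which precondition partially and compute less.

We measure what is lost between these extremes. The first resource is access to the target:
\begin{center}
\textit{How close to the minimax risk can one get with $q$ matrix-vector products with $T$?}
\end{center}
A product $T(w-w')$ is the gradient of the target loss for fitting $w$ to the pseudo-labels of a model $w'$. If $T$ is the second moment of an unlabeled pool, a product is one pass over that pool. We prove a lower bound for all adaptive randomized algorithms, for every source and sample size, and we nearly match it. In dimension $d$, order $d^{1/3}$ products are necessary to come within a constant of the minimax risk. The same number suffices to come within a factor $O(\log d)$.

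The second resource is the size of the preconditioner:
\begin{center}
\textit{If $T$ is known, how close can a method such as ASGD get with a correction of rank $k$?}
\end{center}
We answer this up to constants for every source. The following table gives the factor lost, for $q,k\ge1$, whenever that factor exceeds one. The function $\rho$ is defined in \eqref{eq:rho}, $n$ is the sample size, and $b$ is the exponent for which the minimax rate without shift is $n^{-b/(b+1)}$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|ccc}
 & any source & worst source & power-law source\\\hline
$q$ products with $T$ & $\rho(q^3)$ & $\sqrt{d/q^3}$ & $(n/q^{3(b+1)})^{1/(2b+1)}$\\
rank-$k$ correction & $\rho(k)$ & $\sqrt{d/k}$ & $(n/k^{b+1})^{1/(2b+1)}$
\end{tabular}
\end{center}
All the lower bounds, and the upper bounds of the second row, hold up to constants. The upper bounds of the first row have an additive $O(\log q)$ term, and the one for any source uses $O(q\log d)$ products.

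The case $k=0$ limits how far optimality results for ASGD can be extended. Even when tuned with full knowledge of $T$, ASGD can lose a factor of order $\sqrt d$. Moreover, \citet{liu25} describe power-law targets by a parameter $\nu\in[0,1]$, and prove optimality for diagonal-dominant targets ($\nu=0$) and rank-one targets ($\nu=1$). We show that optimality can fail by a power of $n$ between these endpoints.

\section{Related Work}

\textbf{Covariate Shift.}
\citet{lei21} derived the minimax linear estimator. They also gave a fixed-design example in which tuned ridge regression loses a factor $d^{1/4}$. For random design we obtain $d^{1/2}$ against a much larger class of methods, and this is the largest possible gap for that class. Minimax risks over ellipsoids with a general quadratic loss are characterized by \citet{pathak24} and \citet{liu25}, with no limit on the use of $T$. \citet{wang23} tunes ridge regression by pseudo-labeling the target. Our case $q=0$ is a problem of adaptation to the loss. \citet{bickel03} and \citet{cai07} showed that global optimality can conflict with optimality for linear functionals, and this conflict is one ingredient of our constructions.

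\noindent\textbf{Matrix-Vector Complexity.}
Query lower bounds from Wishart matrices are due to \citet{braverman20}. \citet{swartworth23} showed that Wishart matrices of nearby ranks are hard to distinguish, and Lemma~\ref{lem:wishart} uses a version of this fact. Cube-root complexities are known for quadratic minimization with bounded trace \citep{liu23} and for low-rank approximation \citep{bakshi22}. See \citet{derezinski26} and \citet{zhang26} for recent lower bounds on linear systems and low-rank approximation. These results concern prescribed numerical tasks. Our estimator need not solve any such task, and it starts with an unbiased estimate of the answer. We know of no earlier lower bound on target risk in terms of products with $T$.

\noindent\textbf{Low-Rank Preconditioning.}
Our algorithm balances deflation against polynomial degree, as in \citet{liu23}. It uses randomized Nystr\"om approximation \citep{halko11,frangella23} and the sharpening of a soft spectral filter \citep{frostig16}. \citet{wan26} determine the preconditioner rank that a class of streaming momentum methods needs without shift. There, rank speeds up optimization. Our rank bound is statistical and holds for any number of passes.

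\section{Problem Formulation and Query Lower Bound}

\textbf{Notations.} We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $\|w\|_T^2=w^\top Tw$. An index set used as a subscript selects a subvector or a principal submatrix. Subvectors are padded with zeros when needed. A sign matrix is a diagonal matrix with diagonal entries $\pm1$.

\subsection{Problem Setup}

\subsubsection{Model and Assumptions}

We observe $n$ i.i.d.\ source pairs $(x_i,y_i)\in\R^d\times\R$, collected as $(X,Y)$. The matrices $S,M\succ0$ and the numbers $\sigma>0$ and $\psi\ge3$ are known.

\begin{assumption}\label{as:model}
We have $\E xx^\top=S$ and $y=x^\top w^*+\epsilon$, where $\|w^*\|_M\le1$, $\E\epsilon x=0$ and $\E\epsilon^2xx^\top\preceq\sigma^2S$. Also $\E xx^\top Axx^\top\preceq\psi\tr(SA)S$ for all $A\succeq0$.
\end{assumption}

Our lower bounds use only the \emph{Gaussian model}, in which $x\sim\mathcal N(0,S)$ and $\epsilon\sim\mathcal N(0,\sigma^2)$ are independent. For a target covariance $T\succeq0$, let
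\[
\cR(\hat w,T)=\sup\E\|\hat w-w^*\|_T^2,\qquad \cR^*(T)=\inf_{\hat w}\cR(\hat w,T).
\]
The supremum is over the laws in Assumption~\ref{as:model}, and the infimum is over all estimators, which may depend on $T$.

After replacing $w$ by $M^{1/2}w$ and rotating, \emph{we assume that $M=I$ and $S$ is diagonal}. This preserves risks, ranks and numbers of products with $T$. In these coordinates put
\[
\Sigma=\frac{\sigma^2}{n}S^{-1}=\diag(\mu_1,\dots,\mu_d),\quad \mu_1\le\dots\le\mu_d,\qquad \chi=2+\frac{2\psi\|S\|}{\sigma^2}.
\]
As in \citet{liu25}, $\chi$ is treated as a constant. Unless stated otherwise, $\lesssim$, $\gtrsim$ and $\asymp$ hide factors that depend only on $\chi$.

\subsubsection{The Fully Preconditioned Benchmark}

We use two results of \citet{liu25}. First, by the proof of their Theorem~2,
\begin{equation}\label{eq:unbiased}
\tilde w=\frac1nS^{-1}X^\top Y\quad\text{satisfies}\quad\E\tilde w=w^*,\qquad\cov\tilde w\preceq\chi\Sigma .
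\end{equation}
Second, by their Theorems~1 and~3,
\begin{equation}\label{eq:liu}
\cR^*(T)\ge\min_{A\in\R^{d\times d}}\Big\{\pi^{-2}\|(I-A)^\top T(I-A)\|+\tr(A^\top TA\Sigma)\Big\}.
\end{equation}
The following reformulation says that a target with small minimax risk is a bounded bulk plus a part of small weighted trace.

\begin{lemma}\label{lem:phi}
Let $\Phi(T)=\min\{t+\tr(\Sigma L):t\ge0,\ L\succeq0,\ T\preceq tI+L\}$. Then $\Phi(T)/(2\pi^2)\le\cR^*(T)\le\chi\Phi(T)$.
\end{lemma}

Our results are stated in terms of the function
\begin{equation}\label{eq:rho}
\rho(u)=\max\Big\{1,\ \max_{1\le j\le d}\min\Big(\sum_{i\le j}\mu_i,\ \frac1{u\mu_j}\Big)\Big\},\qquad u\ge1 .
\end{equation}
The sum is the cost of keeping the first $j$ coordinates of $\tilde w$. The term $1/(u\mu_j)$ is the cost of discarding them when a budget $u$ is available for repair. Directly from \eqref{eq:rho},
\begin{equation}\label{eq:rhoprop}
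\rho(u)\le\max\{1,\sqrt{d/u}\},\qquad \rho(tu)\le\rho(u)\le t\rho(tu)\quad(t\ge1).
\end{equation}

\subsection{Query Lower Bound}

\begin{definition}
A \emph{$q$-product algorithm} sees the sample and a number $\tau>0$. It accesses $T$ only through at most $q$ products $Tv$. Each $v$ may depend on the sample, on earlier answers and on internal randomness. Computation is otherwise unrestricted. We define
\[
\Pmv(q)=\inf_{q\text{-product }\hat w}\ \sup_{T:\ \cR^*(T)\le\tau}\ \cR(\hat w,T)/\tau .
\]
By scaling, this does not depend on $\tau$.
\end{definition}

\begin{theorem}[Lower Bound]\label{thm:lower}
For every $S,M,\sigma,n$ and every integer $q\ge0$,
\[
\Pmv(q)\gtrsim\rho\big((q+1)^3\big).
\]
\end{theorem}

\begin{remark}
The hard target is the identity plus a matrix of rank $O(q+1)$. That matrix contains a singular Wishart matrix, placed in a random subspace and coupled to $w^*$. The identity forces an accurate estimate to have small norm. We show that an accurate estimate of small norm must encode an approximate null vector of the Wishart matrix, even if $T$ is revealed. We also show that $q$ products cannot find such a vector, even if $w^*$ is revealed. The two arguments condition on different information, so we never have to track how the sample and the queries interact.
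\end{remark}

\section{Near-Optimal Algorithm}

By Lemma~\ref{lem:phi}, after dividing $T$ by $2\pi^2\tau$ we have
\begin{equation}\label{eq:normal}
T\preceq I+L\quad\text{for some unknown }L\succeq0\text{ with }\tr(\Sigma L)\le1 .
\end{equation}
Algorithm~\ref{alg} keeps the coordinates of $\tilde w$ with little noise and discards those with much noise. It groups the others by noise level. In each group it deflates the largest eigenvalues of $T$, and then removes the noise in the bulk with a polynomial filter.

For integers $m,N\ge1$ and $\Lambda>0$, the filter $\phi=\phi_{m,N,\Lambda}$ is given by
\begin{equation}\label{eq:filter}
f(\Lambda\sin^2\alpha)=\frac{\sin^2(m\alpha)}{m^2\sin^2\alpha},\qquad
\phi=\sum_{i=N+1}^{2N+1}\binom{2N+1}{i}(1-f)^if^{2N+1-i}.
\end{equation}
Here $f$ is the Fej\'er kernel, a polynomial of degree $m-1$. We assume exact arithmetic.

\begin{algorithm}[t]
\caption{Deflate and filter}\label{alg}
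\begin{algorithmic}[1]
\Require $\tilde w$; products with $T$, scaled as in \eqref{eq:normal}; an integer $q\ge1$; $u=q^3$; a number $\rho\ge\rho(u)$
\State $\mathrm{keep}\gets\{i:\mu_i<1/(u\rho)\}$, \ $\mathrm{mid}\gets\{i:1/(u\rho)\le\mu_i\le1/\rho\}$, \ $\bar w\gets0$
\For{each integer $\ell\ge0$ such that $I_\ell=\{i\in\mathrm{mid}:2^\ell\le u\rho\mu_i<2^{\ell+1}\}$ is nonempty}
\State $T_\ell\gets T_{I_\ell}$, \ $K_\ell\gets u\rho2^{-\ell}$, \ $m_\ell\gets\lceil4q2^{-\ell/6}\rceil$, \ $\kappa_\ell\gets1+K_\ell/m_\ell^3$
\State $N_\ell\gets$ the least positive integer with $4^{N_\ell}\ge|I_\ell|/(K_\ell\kappa_\ell)$
\State $Q\gets T_\ell^{N_\ell+1}\Omega$, where $\Omega\in\R^{|I_\ell|\times2m_\ell}$ is standard Gaussian
\State $P\gets Q(Q^\top T_\ell Q)^+Q^\top T_\ell$, \ $R\gets T_\ell-T_\ell P$
\State $E\gets$ the spectral projector of the symmetric matrix $T_\ell P$ for eigenvalues above $2$
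\State $\bar w_{I_\ell}\gets A_\ell\tilde w_{I_\ell}$, where $A_\ell=PE+(I-P)\,\phi_{m_\ell,N_\ell,6\kappa_\ell m_\ell^2}(R)$
\EndFor
\Ensure $\hat w=\tilde w_{\mathrm{keep}}+\min\{1,\sqrt{1+u\rho}/\|\bar w\|_T\}\,\bar w$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Upper Bound]\label{thm:upper}
Let $J\le1+3\log_2q$ be the number of nonempty groups in Algorithm~\ref{alg}. If $\cR^*(T)\le\tau$, then $\cR(\hat w,T)\lesssim(\rho+J)\tau$. The algorithm uses $O(q\Gamma)$ products with $T$, where
\[
\Gamma=1+\sum_{\ell}2^{-\ell/6}\log\Big(1+\frac{|I_\ell|}{q^3\rho^2}\Big).
\]
\end{theorem}

The factor $\Gamma$ is always $O(\log 2d)$. It is bounded for the worst-case rate, and also under the power-law condition of \citet{liu25}. That condition takes $M$ and $S$ diagonal in the original coordinates, with $S_{ii}\asymp i^{-a}$ and $M_{ii}\asymp S_{ii}^{1-s}$. With $b=sa$ it gives the following.

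\begin{assumption}\label{as:power}
For some $b>0$ we have $\mu_i\asymp i^b/n$, and $d\ge n^{2/(2b+1)}$. Under this assumption, hidden constants may also depend on $b$ and on the constants in $\mu_i\asymp i^b/n$.
\end{assumption}

\begin{theorem}[Matching Bounds]\label{thm:match}
Let $q\ge0$ and $u=(q+1)^3$.
\begin{enumerate}
\item For every source, $\Pmv(q')\lesssim\rho(u)+\log(q+2)$ for some $q'=O((q+1)\log2d)$.
\item For every source, $\Pmv(q)\lesssim\sqrt{d/u}+\log(q+2)$. If $\Sigma=(du)^{-1/2}I$, then
\[
\Pmv(q)\asymp1+\sqrt{d/(q+1)^3}.
\]
\item Under Assumption~\ref{as:power}, $\rho(t)\asymp1+(n/t^{b+1})^{1/(2b+1)}$ for all $t\ge1$, and
\[
\rho(u)\lesssim\Pmv(q)\lesssim\rho(u)+\log(q+2).
\]
\end{enumerate}
\end{theorem}

The source in part~2 has $\chi\le2+2\psi$ whenever $n\ge\sqrt{du}$. In part~3 the critical number of products is $n^{1/(3(b+1))}$, which is the cube root of the effective dimension of the problem without shift.

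\section{Limits of ASGD and Low-Rank Corrections}

In this section $T$ is known, and only the form of the estimator is restricted. We use a symmetry that ASGD shares with other coordinatewise methods.

\subsection{The Price of Rank}

\begin{definition}
An estimator $\hat w_0$ is \emph{sign-equivariant} if it has finite second moments in the Gaussian model and if $\hat w_0(XD,Y)$ has the law of $D\hat w_0(X,Y)$ for all $(X,Y)$ and all sign matrices $D$. The class $\mathcal E_k$ consists of the estimators $\hat w$ such that $\hat w-\hat w_0\in U$ for some sign-equivariant $\hat w_0$ and some nonrandom subspace $U$ of dimension at most $k$. We define
\[
\Prk(k)=\sup_{T\ne0}\ \inf_{\hat w\in\mathcal E_k}\ \cR(\hat w,T)/\cR^*(T).
\]
\end{definition}

Both $\hat w_0$ and $U$ may depend on $T$, and the correction within $U$ may be any function of the data. The class contains $A\tilde w$ for every $A$ that is diagonal plus rank $k$. If $M$ and $S$ are diagonal in the original coordinates, then $\mathcal E_0$ contains ridge regression and the lasso. It also contains SGD and ASGD started at zero, with any step sizes, momentum, diagonal preconditioner and number of passes.

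\begin{theorem}[Rank-$k$ Corrections]\label{thm:rank}
For every $S,M,\sigma,n$ and every integer $k\ge0$,
\[
\Prk(k)\asymp\rho(k+1).
\]
The upper bound is attained by $A\tilde w$, where $A$ is a coordinate projector plus a projector of rank at most $k$. For $k=0$, this $A$ does not depend on $T$.
\end{theorem}

So ASGD with the best tuning loses a factor of order at least $\sqrt d$ for the worst source, and at least $n^{1/(2b+1)}$ under Assumption~\ref{as:power}. To reduce the loss to a constant, rank of order $d$ and $n^{1/(b+1)}$, respectively, is necessary and sufficient.

\subsection{Suboptimality between Diagonal and Rank-One Targets}

The hard targets above change with $n$. The next one is given by a formula that does not involve $n$.

\begin{theorem}\label{thm:example}
In the original coordinates, let $S=\diag(i^{-a})$, $M=S^{1-s}$ and $b=sa>0$. Fix $0<\nu<\min\{1,b\}$ and let
\[
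T=S+gg^\top,\qquad g_i=i^{-(a+1-\nu)/2}.
\]
For all large $n$ and all $d\ge n^{1/(b+1-\nu)}$, with constants depending on $b,\nu,\sigma,\psi$,
\[
\cR^*(T)\lesssim n^{-\frac b{b+1}}+n^{-\frac{b-\nu}b},\qquad\inf_{\hat w\in\mathcal E_0}\cR(\hat w,T)\gtrsim n^{-\frac{b-\nu}{b+1-\nu}}.
\]
\end{theorem}

The last rate is polynomially slower than each of the first two. This target has the decay in Assumption~6 of \citet{liu25}, with their $r=0$ and the same $\nu$. Our lower bound has the exponent of the ASGD upper bound in their Theorem~7. Hence that exponent cannot be improved, and the additional eigenvalue condition under which they deduce minimax optimality cannot be dropped.

\begin{example}
Take $a=2$, $s=1$ and $\nu=2/3$. By Theorems~5 and~6 of \citet{liu25}, tuned SGD is optimal up to logarithms for the target $S$ and for the target $gg^\top$. For their sum, the minimax risk is $O(n^{-2/3})$, but every tuning of SGD or ASGD has risk $\Omega(n^{-4/7})$.
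\end{example}

\section{Conclusion}

One function of the source spectrum gives the cost of both forms of partial preconditioning: a rank-$k$ correction loses $\rho(k)$, and $q$ products with the target covariance lose $\rho(q^3)$. The rank bound is tight up to constants. For products, we have not determined whether the additive $\log q$ term is necessary, or the exact dependence on $\log d$ for arbitrary spectra. Our algorithm also takes the risk level $\tau$ as a tuning parameter, and we leave adaptation to $\tau$ open.

\begin{thebibliography}{99}\small
\bibitem[Bakshi et~al.(2022)]{bakshi22} A.~Bakshi, K.~Clarkson and D.~Woodruff. Low-rank approximation with $1/\epsilon^{1/3}$ matrix-vector products. \emph{STOC}, 2022.
\bibitem[Bickel and Ritov(2003)]{bickel03} P.~Bickel and Y.~Ritov. Nonparametric estimators which can be ``plugged-in''. \emph{Ann. Statist.}, 31, 2003.
\bibitem[Braverman et~al.(2020)]{braverman20} M.~Braverman, E.~Hazan, M.~Simchowitz and B.~Woodworth. The gradient complexity of linear regression. \emph{COLT}, 2020.
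\bibitem[Cai et~al.(2007)]{cai07} T.~Cai, M.~Low and L.~Zhao. Trade-offs between global and local risks in nonparametric function estimation. \emph{Bernoulli}, 13, 2007.
\bibitem[Derezi\'nski et~al.(2026)]{derezinski26} M.~Derezi\'nski, E.~Epperly and R.~Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
\bibitem[Derumigny and Schmidt-Hieber(2023)]{derumigny23} A.~Derumigny and J.~Schmidt-Hieber. On lower bounds for the bias-variance trade-off. \emph{Ann. Statist.}, 51, 2023.
\bibitem[Frangella et~al.(2023)]{frangella23} Z.~Frangella, J.~Tropp and M.~Udell. Randomized Nystr\"om preconditioning. \emph{SIAM J. Matrix Anal. Appl.}, 44, 2023.
\bibitem[Frostig et~al.(2016)]{frostig16} R.~Frostig, C.~Musco, C.~Musco and A.~Sidford. Principal component projection without principal component analysis. \emph{ICML}, 2016.
\bibitem[Halko et~al.(2011)]{halko11} N.~Halko, P.-G.~Martinsson and J.~Tropp. Finding structure with randomness. \emph{SIAM Review}, 53, 2011.
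\bibitem[Lei et~al.(2021)]{lei21} Q.~Lei, W.~Hu and J.~Lee. Near-optimal linear regression under distribution shift. \emph{ICML}, 2021.
\bibitem[Liu et~al.(2023)]{liu23} Y.~Liu, H.~Zhao, Y.~Xu, P.~Yue and C.~Fang. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv:2312.03218, 2023.
\bibitem[Liu et~al.(2025)]{liu25} Y.~Liu, H.~Zhang, Q.~Chen and C.~Fang. Optimal algorithms in linear regression under covariate shift: On the importance of precondition. arXiv:2502.09047, 2025.
\bibitem[Ng(2004)]{ng04} A.~Ng. Feature selection, $L_1$ vs.\ $L_2$ regularization, and rotational invariance. \emph{ICML}, 2004.
\bibitem[Pathak et~al.(2024)]{pathak24} R.~Pathak, M.~Wainwright and L.~Xiao. Noisy recovery from random linear observations: Sharp minimax rates under elliptical constraints. \emph{Ann. Statist.}, 52, 2024.
\bibitem[Swartworth and Woodruff(2023)]{swartworth23} W.~Swartworth and D.~Woodruff. Optimal eigenvalue approximation via sketching. \emph{STOC}, 2023.
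\bibitem[Wan and Fang(2026)]{wan26} H.~Wan and C.~Fang. Preconditioning and momentum are all you need for high-dimensional linear regression. arXiv:2612.08755, 2026.
\bibitem[Wang(2023)]{wang23} K.~Wang. Pseudo-labeling for kernel ridge regression under covariate shift. arXiv:2302.10160, 2023.
\bibitem[Zhang et~al.(2026)]{zhang26} H.~Zhang, W.~Wu, C.~Zhang, Y.~Li, C.~Zheng, C.~Fang, H.~Li and Z.~Lin. Matrix-vector complexity of low-rank approximation. arXiv:2609.35840, 2026.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:lower}}

\subsection{Preliminaries}

\begin{proof}[Proof of Lemma~\ref{lem:phi}]
For every $A$ we have $T\preceq2(I-A)^\top T(I-A)+2A^\top TA$. Together with \eqref{eq:liu}, this gives $\Phi(T)\le2\pi^2\cR^*(T)$. Conversely, let $T\preceq tI+L$ with $t>0$, and put $A=L(tI+L)^{-1}$. Then $(I-A)T(I-A)\preceq tI$ and $ATA\preceq L$. By \eqref{eq:unbiased}, $A\tilde w$ has risk at most $t+\chi\tr(\Sigma L)$. The case $t=0$ follows by taking a limit.
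\end{proof}

Let $\mathcal W_r(m)$ be the law of $Z^\top Z$, where $Z\in\R^{m\times r}$ is standard Gaussian.

\begin{lemma}\label{lem:wishart}
Let $r=200(q+1)$ and $G\sim\mathcal W_r(r-1)$. Suppose a deterministic algorithm makes at most $q$ adaptive products with $G$ and outputs $a\in\R^r$. Then, with probability at least $0.8$,
\begin{equation}\label{eq:wishart}
\|a\|^2+ra_1^2\le10r\,a^\top Ga .
\end{equation}
\end{lemma}

\begin{proof}
Append $a$ as a last query, so that the transcript determines whether \eqref{eq:wishart} holds. By Gram--Schmidt we may assume that there are exactly $q+1$ queries and that they are orthonormal.

We first describe the transcript when $G\sim\mathcal W_r(m)$ with $m\ge r-1$. Let $P_t$ project onto the orthogonal complement of the first $t$ queries. We claim that $G=C_t+G_t$, where $C_t$ is a function of the first $t$ answers. Given these answers, $G_t$ has the law of $Z^\top Z$, where $Z$ has $m-t$ independent $\mathcal N(0,P_t)$ rows.

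This holds for $t=0$ with $C_0=0$. Let $v$ be the next query, and set
\[
\xi_t=\|Zv\|^2,\qquad e=Zv/\|Zv\|,\qquad \zeta_t=(ZP_{t+1})^\top e .
\]
Then
\[
Z^\top Z=(\sqrt{\xi_t}\,v+\zeta_t)(\sqrt{\xi_t}\,v+\zeta_t)^\top+(ZP_{t+1})^\top(I-ee^\top)(ZP_{t+1}).
\]
Since $Zv$ and $ZP_{t+1}$ are independent, the variables $\xi_t\sim\chi^2_{m-t}$, $\zeta_t\sim\mathcal N(0,P_{t+1})$ and the last term are independent. The last term has the law required of $G_{t+1}$. The answer is $Gv=C_tv+\xi_tv+\sqrt{\xi_t}\,\zeta_t$, and it determines $\xi_t$ and $\zeta_t$. This proves the claim.

The transcript is therefore generated from independent variables $\xi_t\sim\chi^2_{m-t}$, $0\le t\le q$, by a randomized rule that does not depend on $m$. The squared Hellinger affinity between $\chi^2_k$ and $\chi^2_{k+4}$ is
\[
\frac{\Gamma(k/2+1)^2}{\Gamma(k/2)\Gamma(k/2+2)}=\frac k{k+2}.
\]
Hence the total variation distance between the transcripts for $m=r-1$ and $m=r+3$ is at most
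\[
\Big(1-\prod_{k=r-q-1}^{r-1}\frac k{k+2}\Big)^{1/2}=\Big(1-\frac{(r-q-1)(r-q)}{r(r+1)}\Big)^{1/2}\le\sqrt{\frac{2(q+1)}r}=0.1 .
\]

For $m=r+3$ we have $\E G^{-1}=I/2$. So $B=I+re_1e_1^\top$ satisfies $\E\tr(BG^{-1})=r$. With probability at least $0.9$ we have $\tr(BG^{-1})\le10r$. Then $B\preceq10rG$, and \eqref{eq:wishart} holds for every $a$. For $m=r-1$, the output therefore satisfies \eqref{eq:wishart} with probability at least $0.8$.
\end{proof}

\subsection{The Hard Instance}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $u=(q+1)^3$ and $\rho=\rho(u)$. Since $\Pmv(q)\ge1$, we may assume that $\rho$ exceeds a large absolute constant. Choose $j$ with $V=\sum_{i\le j}\mu_i\ge\rho$ and $\mu_j\le1/(u\rho)$. Let $F=V^{-1}\diag(\mu_1,\dots,\mu_j,0,\dots,0)$. Then
\begin{equation}\label{eq:F}
\tr F=1,\qquad\tr F^2\le\|F\|\le\frac1\rho,\qquad\tr(F^2\Sigma^{-1})=\frac1V\le\frac1\rho,\qquad\tr(F\Sigma)\le\frac1{u\rho}.
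\end{equation}
Let $r=200(q+1)$. Draw $G\sim\mathcal W_r(r-1)$ and $h_0,\dots,h_r\sim\mathcal N(0,F)$ independently. Let $H\in\R^{r\times d}$ have rows $h_1,\dots,h_r$, and set
\[
w^*=h_0/2,\qquad p=h_0+\sqrt r\,h_1,\qquad L=\rho r\,(pp^\top+H^\top GH),\qquad T=I+L .
\]
Draw the sample from the Gaussian model with parameter $w^*$. Run any $q$-product algorithm with $\tau=\chi(1+20\cdot200^3)$, and put $\Delta=\hat w-w^*$.

\medskip\noindent\emph{Step 1: the instance is admissible.} By \eqref{eq:F},
\[
\E\tr(\Sigma L)=\rho r\big(1+r+r(r-1)\big)\tr(F\Sigma)\le2r^3/u=2\cdot200^3 .
\]
Also $\|h_0\|^2$ has mean $1$ and variance at most $2/\rho$. The Markov and Chebyshev inequalities and Lemma~\ref{lem:phi} give, except with probability $0.1+O(1/\rho)$,
\begin{equation}\label{eq:e1}
\|w^*\|\le1,\qquad\cR^*(T)\le\tau .
\end{equation}

\noindent\emph{Step 2: reveal everything except $G$.} Condition on $h_0$, $H$, the sample and the algorithm's random seed. These are jointly independent of $G$. Each product $Tv$ can now be computed from the single product $G(Hv)$. So Lemma~\ref{lem:wishart} applies to $a=H\Delta$, and \eqref{eq:wishart} holds except with probability $0.2$.

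\medskip\noindent\emph{Step 3: reveal $T$.} Let $o$ be a unit null vector of $G$ with a random sign. It is uniform on the sphere. Put
\[
\gamma=\sqrt r\,o_1,\quad\beta=(1+\gamma^2)^{-1/2},\quad\alpha=\gamma\beta,\quad h=H^\top o,\quad H_\perp=(I-oo^\top)H,
\]
and rotate the pair $(h_0,h)$ to
\[
z=\alpha h_0-\beta h,\qquad z'=\beta h_0+\alpha h .
\]
Given $(G,o)$, the variables $z$, $z'$ and $H_\perp$ are independent, and $z,z'\sim\mathcal N(0,F)$. We have
\[
h_0=\alpha z+\beta z',\qquad p=z'/\beta+\sqrt r\,H_\perp^\top e_1,\qquad H^\top GH=H_\perp^\top GH_\perp .
\]
Thus $T$ is a function of $(G,o,H_\perp,z')$. Let $\mathcal F$ be the $\sigma$-field generated by these variables, the sample and the seed. Then $\hat w$ is $\mathcal F$-measurable.

The only information on $z$ in $\mathcal F$ is $Y-\beta Xz'/2$, which equals $\alpha Xz/2$ plus $\mathcal N(0,\sigma^2I)$ noise. So, given $\mathcal F$, the vector $z$ is Gaussian with some mean $\bar z$ and with covariance
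\[
C=F^{1/2}(I+F^{1/2}BF^{1/2})^{-1}F^{1/2},\qquad B=\frac{\alpha^2X^\top X}{4\sigma^2}.
\]
Here $F-FBF\preceq C\preceq F$ and $\E B\preceq\Sigma^{-1}$. By \eqref{eq:F}, $\E\|\bar z\|^2=\E\tr(F-C)\le1/\rho$. Every $\mathcal F$-measurable unit vector $v$ therefore satisfies $\E(z^\top v)^2\le\E\|\bar z\|^2+\|F\|\le2/\rho$. Hence, except with probability $0.1$,
\begin{equation}\label{eq:e3}
|z^\top\hat w|\le5\|\hat w\|/\sqrt\rho .
\end{equation}

On the other hand, the density of $\gamma$ is at most $(2\pi)^{-1/2}$. So, except with probability $0.1$, we have $|\gamma|\ge0.1$ and thus $|\alpha|\ge0.09$. Given $(G,o)$, the variable $z^\top h_0=\alpha\|z\|^2+\beta z^\top z'$ has mean $\alpha$ and variance at most $2/\rho$. Hence, except with probability $0.1+O(1/\rho)$,
\begin{equation}\label{eq:e4}
|z^\top w^*|\ge0.04 .
\end{equation}

\noindent\emph{Step 4: combine.} For large $\rho$, the events \eqref{eq:wishart}, \eqref{eq:e1}, \eqref{eq:e3} and \eqref{eq:e4} hold together with probability at least $0.4$. On their intersection, define $\varepsilon\ge0$ by
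\[
\varepsilon^2\rho=\|\Delta\|_T^2=\|\Delta\|^2+\rho r\,(p^\top\Delta)^2+\rho r\,a^\top Ga .
\]
Then $\|\hat w\|\le1+\varepsilon\sqrt\rho$ and $|p^\top\Delta|\le\varepsilon$. By \eqref{eq:wishart}, $\|a\|^2+ra_1^2\le10\varepsilon^2$. It follows that
\[
|h_0^\top\Delta|\le|p^\top\Delta|+\sqrt r\,|a_1|\le5\varepsilon,\qquad|h^\top\Delta|=|o^\top a|\le4\varepsilon ,
\]
and so $|z^\top\Delta|\le9\varepsilon$. Now \eqref{eq:e3} and \eqref{eq:e4} give
\[
0.04\le|z^\top\Delta|+|z^\top\hat w|\le14\varepsilon+5/\sqrt\rho .
\]
For large $\rho$ this forces $\varepsilon\ge1/700$. The event \eqref{eq:e1} depends only on $(T,w^*)$. By averaging, some fixed pair $(T,w^*)$ satisfying \eqref{eq:e1} has $\E\|\hat w-w^*\|_T^2\ge0.4\rho/700^2$. Dividing by $\tau$ finishes the proof.
\end{proof}

\section{Proofs of Theorems~\ref{thm:upper} and~\ref{thm:match}}

\subsection{One Group of Coordinates}

We use the following consequence of \citet[Corollary~10.9]{halko11}, with target rank and oversampling both equal to $m\ge4$. Let $B$ be a square matrix with singular values $\sigma_1\ge\sigma_2\ge\cdots$. Let $\Omega$ be standard Gaussian with $2m$ columns, and let $\Pi$ be the orthogonal projector onto the range of $B\Omega$. Then, except with probability $6e^{-m}$,
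\begin{equation}\label{eq:hmt}
\|(I-\Pi)B\|\le26\,\sigma_{m+1}+12\Big(\frac1m\sum_{i>m}\sigma_i^2\Big)^{1/2}.
\end{equation}
If $2m$ exceeds the dimension, the left side is zero almost surely.

\begin{lemma}\label{lem:block}
Let $T\succeq0$ have dimension $d$ and eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ with $\sum_i(\lambda_i-1)_+\le K$. Let $m\ge4$ and $\kappa=1+K/m^3$, and let $N\ge1$ satisfy $4^N\ge d/(K\kappa)$. Define $A$ by lines 5--8 of Algorithm~\ref{alg}. Then $A$ can be applied to a vector with at most $9mN$ products in total. Except with probability $6e^{-m}$,
\[
\|T^{1/2}(I-A)\|^2\le14\kappa,\qquad\|T^{1/2}A\|_F^2\le6K\kappa .
\]
\end{lemma}

\begin{proof}
Computing $Q$ and $TQ$ takes $2m(N+2)$ products, after which $P$, $TP$ and $E$ are known. Applying $\phi(R)$ takes at most $(2N+1)m$ more. The total is at most $9mN$.

Let $\Pi$ project onto the range of $T^{1/2}Q=T^{N+3/2}\Omega$. Then
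\[
T^{1/2}P=\Pi T^{1/2},\qquad TP=T^{1/2}\Pi T^{1/2},\qquad R=T^{1/2}(I-\Pi)T^{1/2}.
\]
In particular $0\preceq TP\preceq T$ and $0\preceq R\preceq T$. So for each of $T$, $TP$ and $R$, the eigenvalues above $2$ sum to at most $2K$.

\medskip\noindent\emph{Deflation.} Let $\Lambda_0=\kappa m^2=m^2+K/m\ge16$. Then $\lambda_{m+1}\le1+K/m\le\Lambda_0$, $K\le m\Lambda_0$, and $d\le4^NK\kappa\le4^Nm\Lambda_0^2$. Splitting the eigenvalues at $2$ gives
\[
\sum_{i>m}\lambda_i^{2N+3}\le2K\Lambda_0^{2N+2}+2^{2N+3}d\le3m\Lambda_0^{2N+3}.
\]
On the event \eqref{eq:hmt} for $B=T^{N+3/2}$, we get $\|(I-\Pi)B\|\le47\Lambda_0^{N+3/2}$. For a unit vector $x$ with $\Pi x=0$, Jensen's inequality gives $(x^\top Tx)^{2N+3}\le x^\top B^2x\le47^2\Lambda_0^{2N+3}$. Hence
\[
\|R\|=\|(I-\Pi)T(I-\Pi)\|\le47^{2/5}\Lambda_0\le6\Lambda_0=:\Lambda .
\]

\noindent\emph{Filter.} Let $\lambda=\Lambda\sin^2\alpha$. By \eqref{eq:filter}, $0\le f(\lambda)\le1$ and $\lambda f(\lambda)\le\Lambda/m^2=6\kappa$. Also $f(\lambda)=m^{-2}\sum_{i,j\le m}\cos(2(i-j)\alpha)$, so
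\[
1-f(\lambda)\le\frac2{m^2}\sum_{i,j\le m}(i-j)^2\sin^2\alpha\le\frac{m^2\lambda}{3\Lambda}\le\frac\lambda{18}.
\]
Note that $\phi=\Prob(\mathrm{Bin}(2N+1,1-f)>N)$ and $1-\phi=\Prob(\mathrm{Bin}(2N+1,f)>N)\le2f$. Therefore $0\le\phi\le1$ on $[0,\Lambda]$, and
\[
\lambda(1-\phi(\lambda))^2\le12\kappa\ \text{ on }[0,\Lambda],\qquad\phi(\lambda)\le2^{2N+1}9^{-N-1}\le2^{-N}\ \text{ on }[0,2].
\]

\noindent\emph{Bias and variance.} The ranges of $T^{1/2}P$ and $T^{1/2}(I-P)$ are orthogonal, and $I-A=P(I-E)+(I-P)(I-\phi(R))$. Thus
\begin{align*}
\|T^{1/2}(I-A)x\|^2&=\|(I-E)x\|_{TP}^2+\|(I-\phi(R))x\|_R^2\le(2+12\kappa)\|x\|^2,\\
\|T^{1/2}A\|_F^2&=\tr(TPE)+\tr(R\phi(R)^2)\le2K+2K+2d4^{-N}\le6K\kappa .\qedhere
\end{align*}
\end{proof}

\subsection{Combining the Groups}

For all $u\ge1$ and $\rho\ge\rho(u)$, the set $\mathrm{keep}=\{i:\mu_i<1/(u\rho)\}$ satisfies
\begin{equation}\label{eq:keep}
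\textstyle\sum_{i\in\mathrm{keep}}\mu_i\le\rho .
\end{equation}
Indeed, its last index $j$ has $1/(u\mu_j)>\rho$, while the minimum in \eqref{eq:rho} is at most $\rho$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We work under \eqref{eq:normal}. By the triangle inequality it suffices to treat the kept, discarded and middle coordinates separately. By \eqref{eq:unbiased} and \eqref{eq:keep}, the kept coordinates contribute at most $\chi(\rho+1)$. The discarded coordinates have $\mu_i>1/\rho$, so their block of $L$ has trace at most $\rho$. They contribute at most $1+\rho$.

For a nonempty group we have $2^\ell\le q^3$, which gives the bound on $J$. We also have
\[
\tr L_{I_\ell}\le K_\ell,\qquad\Sigma_{I_\ell}\preceq\frac2{K_\ell}I,\qquad4\sqrt q\le m_\ell\le5q2^{-\ell/6},\qquad\kappa_\ell\le1+\rho2^{-\ell/2}.
\]
So Lemma~\ref{lem:block} applies to each group, and $\sum_\ell\kappa_\ell\le J+4\rho$. Condition on the Gaussian matrices $\Omega$, which are independent of the sample. Suppose that the conclusion of the lemma holds in every group. By Cauchy--Schwarz, the squared bias of $\bar w$ as an estimate of $w^*_{\mathrm{mid}}$ is at most
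\[
\Big(\sum_\ell\sqrt{14\kappa_\ell}\,\|w^*_{I_\ell}\|\Big)^2\le14\sum_\ell\kappa_\ell .
\]
The map $\tilde w\mapsto\bar w$ and $\Sigma$ are both block diagonal. So by \eqref{eq:unbiased} the variance is at most
\[
\chi\sum_\ell\tr(A_\ell^\top T_\ell A_\ell\Sigma_{I_\ell})\le12\chi\sum_\ell\kappa_\ell .
\]

Next, $\|w^*_{\mathrm{mid}}\|_T^2\le1+\tr L_{\mathrm{mid}}\le1+u\rho$. The final rescaling thus projects $T^{1/2}\bar w$ onto a Euclidean ball that contains $T^{1/2}w^*_{\mathrm{mid}}$. It does not increase the loss, and it caps the loss at $4(1+u\rho)$. The event that some group fails contributes at most $6Je^{-4\sqrt q}\cdot8q^3\rho=O(\rho)$. This proves the risk bound.

Finally, $K_\ell\kappa_\ell\ge K_\ell^2/m_\ell^3\ge u\rho^22^{-3\ell/2}/125$. Hence $N_\ell=O\big(1+\ell+\log(1+|I_\ell|/(u\rho^2))\big)$. The rescaling uses one product, so the total is at most $1+9\sum_\ell m_\ell N_\ell=O(q\Gamma)$.
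\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:match}]
The lower bounds come from Theorem~\ref{thm:lower}. Part~1 is Theorem~\ref{thm:upper} with parameter $q+1$.

For parts~2 and~3, we show that Algorithm~\ref{alg} can be run with $\Gamma=O(1)$ for every parameter $q_0\ge1$. It then uses at most $Cq_0$ products. If $q\ge C$, we take $q_0=\lfloor q/C\rfloor$. If $q<C$, we use the estimator of Theorem~\ref{thm:rank} for $k=0$, which needs no products. In both cases \eqref{eq:rhoprop} absorbs the constant $C$. Write $u_0=q_0^3$.

For part~2, take $\rho=\max\{1,\sqrt{d/u_0}\}\ge\rho(u_0)$. Then $|I_\ell|\le d\le u_0\rho^2$, so $\Gamma=O(1)$. If $\Sigma=(du)^{-1/2}I$, then $J\le1$, and the choice $j=d$ in \eqref{eq:rho} gives $\rho(u)\ge\sqrt{d/u}$.

For part~3, the minimum in the definition of $\rho(t)$ has order $\min\{j^{b+1}/n,\ n/(tj^b)\}$. This is at most $(n/t^{b+1})^{1/(2b+1)}$. When that quantity exceeds one, it is attained up to a constant at $j=\lfloor(n^2/t)^{1/(2b+1)}\rfloor\in[1,d]$. This proves the formula for $\rho(t)$. For $\rho=\rho(u_0)$, the formula gives $n/(u_0\rho)\lesssim(u_0\rho^2)^b$. Therefore $|I_\ell|\lesssim(2^\ell n/(u_0\rho))^{1/b}\lesssim2^{\ell/b}u_0\rho^2$, and again $\Gamma=O(1)$.
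\end{proof}

\section{Proofs of Theorems~\ref{thm:rank} and~\ref{thm:example}}

\subsection{Reduction to a Diagonal Preconditioner}

The next lemma compares a sign-equivariant estimator with a diagonal linear one. It combines an invariance argument, in the spirit of \citet{ng04}, with the multi-point Hammersley--Chapman--Robbins inequality \citep[see][]{derumigny23}. Subscripts on $\E$ and $\cov$ give the parameter of the Gaussian model.

\begin{lemma}\label{lem:diag}
Let $\mathcal I\subseteq\{1,\dots,d\}$ satisfy $V=\sum_{i\in\mathcal I}\mu_i\ge16$. Define the unit vectors $v=\sum_{i\in\mathcal I}\sqrt{\mu_i/V}\,e_i$ and $o=|\mathcal I|^{-1/2}\sum_{i\in\mathcal I}e_i$. For every sign-equivariant $\hat w_0$ there is a diagonal matrix $A$, supported on $\mathcal I$, such that for all sign matrices $D$ and all matrices $B$,
\[
\E_{Dv}\hat w_0=ADv,\qquad\tr\cov_v(B\hat w_0)\ge\tfrac12\|BA\Sigma^{1/2}(I-oo^\top)\|_F^2 .
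\]
\end{lemma}

\begin{proof}
If $(X,Y)$ has parameter $v$, then $(XD,Y)$ has parameter $Dv$. Hence $\E_{Dv}\hat w_0=D\,\E_v\hat w_0$. Flipping a coordinate outside $\mathcal I$ fixes $v$, so $\E_v\hat w_0$ is supported on $\mathcal I$. Writing it as $Av$ gives the first claim.

For $i\in\mathcal I$, let $\xi_i$ be the likelihood ratio of the parameter $v-2v_ie_i$ with respect to $v$. Put $\delta=4v_i^2S_{ii}/\sigma^2=4/(nV)$. Integrating over the noise gives $\E_v\xi_i\xi_j=(\E e^{\delta Z_iZ_j})^n$, where the $Z_i$ are independent standard normal variables. This equals $(1-2\delta)^{-n/2}$ for $i=j$ and $(1-\delta^2)^{-n/2}$ otherwise. So on the orthogonal complement of $o$ in $\R^{\mathcal I}$, the covariance of $\xi$ is $\eta I$, where
\[
0<\eta=(1-2\delta)^{-n/2}-(1-\delta^2)^{-n/2}\le(1-8/V)^{-1/2}-1\le8/V .
\]
As $c$ ranges over an orthonormal basis of that complement, the variables $c^\top\xi/\sqrt\eta$ are centered and orthonormal. By the first claim, $\cov_v(\hat w_0,\xi_i)=-2v_iAe_i$. Thus $\cov_v(\hat w_0,c^\top\xi)=-2V^{-1/2}A\Sigma^{1/2}c$. Bessel's inequality gives
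\[
\tr\cov_v(B\hat w_0)\ge\frac4{V\eta}\sum_c\|BA\Sigma^{1/2}c\|^2\ge\tfrac12\|BA\Sigma^{1/2}(I-oo^\top)\|_F^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rank}}

\begin{proof}
Put $u=k+1$ and $\rho=\rho(u)$.

\medskip\noindent\emph{Upper bound.} Scale $T$ so that $\Phi(T)=1$. Then \eqref{eq:normal} holds. Use subscript $1$ for the set $\mathrm{keep}$ and subscript $2$ for its complement. We have $\tr L_2\le u\rho$. So the spectral projector $E$ of $L_2$ for eigenvalues above $\rho$ has rank at most $k$. Take $A=I\oplus E$. Then
\[
(I-E)T_2(I-E)\preceq(1+\rho)I,\qquad ET_2E\preceq E+EL_2E\preceq2L_2 .
\]
By \eqref{eq:unbiased} and \eqref{eq:keep}, $A\tilde w$ has risk at most $1+\rho+\chi(\rho+2)$. Lemma~\ref{lem:phi} gives $\Prk(k)\lesssim\rho$. For $k=0$ we have $E=0$.

\medskip\noindent\emph{Lower bound.} Since $\Prk(k)\ge1$, we may assume $\rho\ge16$. Choose $j$ with $V=\sum_{i\le j}\mu_i\ge\rho$ and $\mu_j\le1/(u\rho)$. Let $v$ and $o$ be as in Lemma~\ref{lem:diag} for $\mathcal I=\{1,\dots,j\}$. Let $r=4u$ and $Z=[D_1v,\dots,D_rv]$. For independent uniform sign matrices $D_l$,
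\[
\E\|Z^\top Z-I\|_F^2\le r^2\sum_iv_i^4\le r^2\mu_j/V\le4r/\rho^2 .
\]
Fix signs for which this bound holds. Then $\|Z^\top Z-I\|_*\le2r/\rho\le r/8$. Take
\[
T=I+\rho ZZ^\top,\qquad\text{so that}\qquad\Phi(T)\le1+\rho r\mu_j\le5 .
\]

Let $\hat w\in\mathcal E_k$ have finite risk $\cR(\hat w,T)=\varepsilon^2\rho$. Let $\hat w_0$ and $U$ be as in the definition of $\mathcal E_k$, and let $A$ be given by Lemma~\ref{lem:diag}. If $B$ projects onto $U^\perp$, then $B\hat w=B\hat w_0$. Since $T\succeq I$, the lemma gives $\|BA\Sigma^{1/2}(I-oo^\top)\|_F^2\le2\varepsilon^2\rho$. This matrix differs from the diagonal matrix $A\Sigma^{1/2}$ by rank at most $u$. By the Eckart--Young theorem, $A=A_1+A_2$ with both terms diagonal, $A_1$ of rank at most $u$, and $\|A_2\Sigma^{1/2}\|_F^2\le2\varepsilon^2\rho$. Hence $\|A_2D_lv\|^2\le2\varepsilon^2\rho/V\le2\varepsilon^2$, and
\[
\|Z^\top A_2Z\|_*\le\|Z\|_F\|A_2Z\|_F\le\sqrt2\,\varepsilon r .
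\]

The biases of $\hat w$ at the parameters $D_lv$ are the columns of $(A-I)Z+C$, where the columns of $C$ lie in $U$. Since $T\succeq\rho ZZ^\top$, Jensen's inequality shows that each column of $Z^\top((A-I)Z+C)$ has norm at most $\varepsilon$. So this matrix has nuclear norm at most $\varepsilon r$. Now consider the identity
\[
I-Z^\top(A_1Z+C)=(I-Z^\top Z)+Z^\top A_2Z-Z^\top((A-I)Z+C).
\]
The left side is the $r\times r$ identity minus a matrix of rank at most $u+k\le r/2$, so its nuclear norm is at least $r/2$. The right side has nuclear norm at most $r/8+(1+\sqrt2)\varepsilon r$. Therefore $\varepsilon\ge1/7$. Since $\cR^*(T)\le5\chi$, we get $\Prk(k)\ge\rho/(245\chi)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:example}}

\begin{proof}
In the coordinates with $M=I$, we have $\mu_i=\sigma^2i^b/n$ and $T=\diag(i^{-b})+gg^\top$, where now $g_i=i^{(\nu-b-1)/2}$.

\medskip\noindent\emph{Minimax risk.} Split each summand at an index $j$, using $gg^\top\preceq2\|g_{>j}\|^2I+2g_{\le j}g_{\le j}^\top$ for the second. This gives
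\[
\Phi(\diag(i^{-b}))\lesssim j^{-b}+j/n,\qquad\Phi(gg^\top)\lesssim j^{\nu-b}+j^\nu/n .
\]
Take $j=\lceil n^{1/(b+1)}\rceil$ in the first bound and $j=\lceil n^{1/b}\rceil$ in the second. Since $\Phi$ is subadditive, Lemma~\ref{lem:phi} gives the bound on $\cR^*(T)$.

\medskip\noindent\emph{Sign-equivariant estimators.} Let $j=\lfloor n^{1/(b+1-\nu)}\rfloor$ and $\mathcal I=\{i:j/2<i\le j\}$. Then $V=\sum_{i\in\mathcal I}\mu_i\asymp j^{b+1}/n\asymp j^\nu$, so Lemma~\ref{lem:diag} applies for large $n$. Write the risk of $\hat w\in\mathcal E_0$ at the parameter $v$ as $\varepsilon^2j^{\nu-b}$.

Let $B$ be the coordinate projector onto $\mathcal I$, so that $T\succeq j^{-b}B$. By the lemma and the Eckart--Young theorem, there is an $i_0\in\mathcal I$ such that $\mathcal I'=\mathcal I\setminus\{i_0\}$ satisfies $\sum_{i\in\mathcal I'}A_{ii}^2\mu_i\le2\varepsilon^2j^\nu$. Hence $\sum_{i\in\mathcal I'}A_{ii}^2v_i^2\lesssim\varepsilon^2$.

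The bias $\Delta=(A-I)v$ is supported on $\mathcal I$ and satisfies $\|\Delta\|_T^2\le\varepsilon^2j^{\nu-b}$. Since $g_{i_0}^2\le i_0^{-b}$, both $|g^\top\Delta|$ and $|g_{i_0}\Delta_{i_0}|$ are at most $\varepsilon j^{(\nu-b)/2}$. Also $\|g_{\mathcal I}\|\asymp j^{(\nu-b)/2}$. By Cauchy--Schwarz,
\[
\sum_{i\in\mathcal I'}g_iv_i=\sum_{i\in\mathcal I'}g_iA_{ii}v_i-g^\top\Delta+g_{i_0}\Delta_{i_0}\lesssim\varepsilon j^{(\nu-b)/2}.
\]
On $\mathcal I$ we have $v_i\asymp j^{-1/2}$, so the left side has order $j^{(\nu-b)/2}$. Thus $\varepsilon\gtrsim1$, and the risk is at least of order $j^{\nu-b}\asymp n^{-(b-\nu)/(b+1-\nu)}$.
\end{proof}

\end{document}
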